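# THE PROBABILITY OF COLLAPSE IN LIKELIHOOD FITTING OF AUTOREGRESSIONS WITH MONOTONE VARIANCE

Claude

*Autonomous unpublished manuscript*

Dahlhaus and Polonik proposed fitting a stable Gaussian AR($p$) model with increasing variance by alternating weighted least squares with isotonic regression. This algorithm climbs a likelihood which is unbounded, and we ask how often it runs into the singularity. Suppose that the variance has bounded relative range and no jump at the left endpoint, and that the starting value is not the true parameter. We show that the probability is then asymptotic to
$$\frac{4\,\Gamma((p+1)/2)}{\Gamma(p/2)\sqrt{\pi n}},$$
whatever the coefficients and the variance function.

We also study the limit of the algorithm when the log variance increases by at most $V\ge1$. If $V=o(n)$, then from any fixed stable starting value the algorithm converges with probability tending to one. Its limit lies within $O_P(n^{-1/2}(V/n)^{1/3})$ of the estimate which uses the true variances. This rate is minimax optimal, and the condition $V=o(n)$ cannot be weakened.

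## 1. Introduction

The onset of a seismic signal can be described by an autoregression whose innovations grow in size. In the simplest case $X_t+\alpha X_{t-1}=\sigma_t\varepsilon_t$, and all that is known about the scale is $\sigma_1\le\cdots\le\sigma_n$. Dahlhaus and Polonik [4] study the AR($p$) version as their main example of estimation under shape constraints. Their theorems concern a sieve of step functions which are bounded above and below. For computation they describe, in their Section 3.2, a basic algorithm without any tuning constant. It maximizes the conditional likelihood alternately over the coefficients, by weighted least squares, and over the variances, by pooling adjacent violators. Chandler and Polonik [3] use this algorithm, with a unimodal constraint, to distinguish earthquakes from explosions.

Without a lower bound on the variance, the likelihood has no maximum. In the example, take $\alpha=-X_1/X_0$ and let $\sigma_1\to0$. Since no step of the algorithm decreases the likelihood, it is natural to ask where the algorithm goes. We show that it is drawn into this singularity with probability asymptotic to $c_p/\sqrt n$, and we compute $c_p$. We also show that its usual limit is an optimal estimate, even if the variance grows by a factor $e^{o(n)}$.

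Unbounded likelihoods are familiar from normal mixtures [5]. For mixtures, Biernacki and Chrétien [2] show that degenerate solutions have a domain of attraction under the EM algorithm. We know of no earlier asymptotic formula for the probability of such an event in the present model. On the side of efficiency, Xu and Phillips [9] prove that kernel weights match generalized least squares to first order in autoregressions with a fixed, bounded, piecewise smooth variance function. Arai, Otsu and Xu [1] prove a corresponding result for regression with independent data, using isotonic weights and trimming. Asymptotic normality of the sieve estimate of the coefficients is announced in [4]. Our results concern the untrimmed iteration itself, and they give the exact order of its worst-case distance from generalized least squares.

The proofs use standard properties of isotonic regression [7], local risk bounds in the style of [10], and the idea from [6] of controlling the derivative of the fit through its blocks. Two further arguments are specific to this problem. One reduces the iteration to a scalar recursion outside an event of probability $o(n^{-1/2})$. The other shows that, in a stable autoregression with increasing variance, the regressors compensate for large weights at all times except the first.

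Section 2 describes the algorithm and states the main theorem. Section 3 gives the rates of convergence and the lower bounds. Section 4 collects uniform results on isotonic weights. Proofs are in Section 5, and three auxiliary lemmas are in the Appendix.

## 2. The algorithm and the main result

**2.1. Autoregressions with increasing variance.** Fix $p\ge1$ and a parameter $\alpha^*$ in the open set
$$\mathcal A_p=\Big\{\alpha\in\mathbf R^p:\ 1+\sum_{j=1}^p\alpha_jz^j\ne0\text{ for }|z|\le1\Big\}.$$
For $V\ge1$, let $\mathcal S_n(V)$ be the class of positive nondecreasing sequences $\sigma=(\sigma_t)_{t\le n}$ with $\log(\sigma_n^2/\sigma_t^2)\le V$ for all $t\le n$. The sequence may depend on $n$. We observe $X_{1-p},\dots,X_n$ from the causal solution of
$$X_t+x_t'\alpha^*=\sigma_t\varepsilon_t,\qquad x_t=(X_{t-1},\dots,X_{t-p})',$$
where the $\varepsilon_t$, $t\in\mathbf Z$, are independent standard normal variables. Let $\Sigma$ be the covariance matrix of $x_t$ in the stationary case $\sigma\equiv1$. The residuals and the *oracle estimate* are
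$$e_t(\alpha)=X_t+x_t'\alpha,\qquad \bar\alpha=\operatorname*{argmin}_{\alpha\in\mathbf R^p}\sum_{t=1}^n e_t(\alpha)^2/\sigma_t^2 .$$
We write $|\cdot|$ for the Euclidean norm, the spectral norm or the cardinality, and $\|\cdot\|_r$ for the $L_r$-norm. A bar with an interval as subscript denotes the average over that interval.

**2.2. The iteration.** For $\kappa\in\{0,1\}$ and $0<\tau_1\le\cdots\le\tau_n$, put
$$\mathcal L_n(\alpha,\tau)=\frac1n\sum_{t=1}^n\Big\{\log\tau_t+\frac{y_t(\alpha)}{\tau_t}\Big\},\qquad y_t(\alpha)=e_t(\alpha)^2+\kappa|x_1|^2\mathbf 1(t=1).$$
For $\kappa=0$ this is the conditional likelihood criterion (31) of [4]. The choice $\kappa=1$ is a modification considered in Section 3.

For fixed $\alpha$ with $y_1(\alpha)>0$, the minimizing $\tau$ is the isotonic regression
$$s_t(\alpha)=\max_{i\le t}\min_{j\ge t}\bar y_{[i,j]}=\min_{j\ge t}\max_{i\le t}\bar y_{[i,j]}.\tag{1}$$
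Its level sets are intervals, called *blocks*, and its value on a block $B$ is $s_B=\bar y_B$ (see [7]). The minimum equals $1+\ell(\alpha)/n$, where $\ell(\alpha)=\sum_t\log s_t(\alpha)$. The algorithm is
$$\alpha^{(k+1)}=T(\alpha^{(k)}),\qquad T(\alpha)=\operatorname*{argmin}_{a\in\mathbf R^p}\sum_{t=1}^n\frac{e_t(a)^2}{s_t(\alpha)}.$$
The start recommended in [4], the isotonic regression of the squared data, corresponds to $\alpha^{(0)}=0$. For $n\ge p$ the $x_t$ span $\mathbf R^p$ almost surely. Hence $\ell(T(\alpha))<\ell(\alpha)$ unless $T(\alpha)=\alpha$.

DEFINITION 2.1 (Collapse). The algorithm *collapses* if $\ell(\alpha^{(k)})\to-\infty$. If $s_1(\alpha^{(k)})=0$ for some $k$, we keep the sequence constant from then on and also speak of collapse.

**2.3. The probability of collapse.** The following informal calculation explains the result. Take $\kappa=0$ and $\sigma_1=1$. A very small first residual forms a block of its own, and so receives the weight $1/e_1^2$. The other observations determine $e_1$ with variance about $h_0=x_1'\Sigma^{-1}x_1/n$. Weighted least squares combines these two pieces of information. With $a_k=|e_1(\alpha^{(k)})|/\sqrt{h_0}$, this gives
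$$a_{k+1}\approx a\,\frac{a_k^2}{1+a_k^2},\qquad a\approx\frac{|e_1(\bar\alpha)|}{\sqrt{h_0}} .$$
This map has a positive fixed point exactly when $a\ge2$. Collapse should therefore occur when the first oracle residual lies in an interval of length $4\sqrt{h_0}$ around zero.

THEOREM 2.2 (Probability of collapse). *Let $\kappa=0$ and fix $V\ge1$. Suppose that $\sigma\in\mathcal S_n(V)$ and that $\sigma_{-j}/\sigma_1\to1$ as $n\to\infty$ for every $j\ge0$. Then, for every fixed starting value $\alpha^{(0)}\ne\alpha^*$,*
$$\sqrt n\,P(\text{collapse})\longrightarrow c_p=\frac4{\sqrt\pi}\,\frac{\Gamma((p+1)/2)}{\Gamma(p/2)} .$$
*Moreover, there is a constant $C$ such that, outside an event of probability $o(n^{-1/2})$, collapse implies*
$$s_1(\alpha^{(k)})\to0,\qquad \inf_{k\ge1}s_2(\alpha^{(k)})>0,\qquad \sup_{k\ge1}|\alpha^{(k)}-\bar\alpha|\le Cn^{-1/2}.\tag{2}$$

The assumptions on $\sigma$ hold in the rescaled model of [4] if the variance function is right continuous at $0$ and is extended to the left as a constant.

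**2.4. Discussion.** We have $c_1=4/\pi$, $c_2=2$ and $c_4=3$. For $p=4$ and $n=900$, the leading term is thus ten percent. By (2), a collapse changes the coefficients only by an amount comparable to their standard error. The loss used in [4], the $L_2$-distance between reciprocal variances, tends to infinity along a collapsing run.

In [4] the existence of a minimizer over compact sets of coefficients is deduced from continuity of the profile likelihood. That argument needs a lower bound on the variance, since $\ell=-\infty$ on the hyperplane $\{e_1(\alpha)=0\}$. Under the assumptions of Theorem 2.2, this hyperplane meets any given ball around $\alpha^*$ with probability bounded away from zero. The sieve theorems of [4] impose such a bound and are not affected.

## 3. Estimation without bounds on the variance

We now let $V=V_n$ grow, and put
$$\delta=\delta_n=(V_n/n)^{1/3}.$$
All asymptotic statements in this section are uniform over $\sigma\in\mathcal S_n(V_n)$.

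We also treat $\kappa=1$. The extra term $|x_1|^2/\tau_1$ imitates the contribution of the initial values to the exact likelihood, which conditioning discards. It makes collapse impossible, because $s_1\ge|x_1|^2/n$. An endpoint penalty was used for monotone densities by Woodroofe and Sun [8].

THEOREM 3.1 (Convergence and rates). *Let $1\le V_n=o(n)$. There are random variables $W_n=O_P(1)$ for which the following hold with probability tending to one.*

(a) *Let $\kappa=0$ and fix $\alpha^{(0)}\in\mathcal A_p$. The algorithm does not collapse, and it converges to a fixed point $\hat\alpha$ with $|\alpha^{(k)}-\hat\alpha|\le(W_n\delta_n)^k$ for all $k\ge1$.*

(b) *Let $\kappa=1$, and let $\mathcal K\subset\mathcal A_p$ be compact with $\alpha^*$ in its interior. The same conclusion holds simultaneously for all $\alpha^{(0)}\in\mathcal K$, with a common limit $\hat\alpha$. This limit is the unique minimizer of $\ell$ over $\mathcal K$.*

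*In both cases $\sqrt n(\hat\alpha-\alpha^*)$ converges in law to $\mathcal N(0,\Sigma^{-1})$, and*
$$\sqrt n\,|\hat\alpha-\bar\alpha|=O_P(\delta_n),\qquad \frac1n\sum_{t=1}^n\min\Big\{1,\Big|\frac{s_t(\hat\alpha)}{\sigma_t^2}-1\Big|^2\Big\}=O_P(\delta_n^2).\tag{3}$$
*If $V_n$ is bounded, then also*
$$\frac1n\sum_{t=1}^n\Big(\frac{\sigma_t^2}{s_t(\hat\alpha)}-1\Big)^2=O_P(n^{-2/3}).\tag{4}$$

For a fixed variance function, (4) gives the rate $n^{-1/3}$ in the loss of [4]. The rate obtained there for the sieve estimate is $n^{-1/3}\log n$. The next theorem shows that neither rate in (3) can be improved.

THEOREM 3.2 (Lower bounds). *There is a $c>0$ such that the following holds for all large $n$ and all $1\le V\le n$. For any estimators $\check\alpha$ and $\check\tau$, even if they use the value of $\alpha^*$,*
$$\sup_{\sigma\in\mathcal S_n(V)}P\big(\sqrt n\,|\check\alpha-\bar\alpha|\ge c\delta\big)\ge c,$$
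$$\sup_{\sigma\in\mathcal S_n(V)}P\Big(\frac1n\sum_{t=1}^n\min\Big\{1,\Big|\frac{\check\tau_t}{\sigma_t^2}-1\Big|^2\Big\}\ge c\delta^2\Big)\ge c .$$

Thus an estimator with $\sqrt n(\check\alpha-\bar\alpha)=o_P(1)$ uniformly over $\mathcal S_n(V_n)$ exists if and only if $V_n=o(n)$. Whenever one exists, the algorithm produces one. The proofs use that the variance increases, and we make no claim for decreasing or unimodal variances.

## 4. Uniform results for isotonic weights

From now on we use the coordinate $\beta=\alpha-\alpha^*$ for $e_t$, $y_t$, $s_t$, $\ell$ and $T$. Let
$$z_t=x_t/\sigma_t,\qquad \xi_t=(\varepsilon_t,z_t')',\qquad D_t=\xi_t\xi_t'-\operatorname{diag}(1,\Sigma),$$
$$u_t(\beta)=\varepsilon_t+z_t'\beta=e_t(\beta)/\sigma_t,\qquad v(\beta)=1+\beta'\Sigma\beta .$$
For every interval $J$ and every $\beta\in\mathbf R^p$,
$$\Big|\sum_{t\in J}\Big(\frac{u_t^2}{v}-1\Big)\Big|\le C\Big|\sum_{t\in J}D_t\Big|.\tag{5}$$
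Define
$$M(\beta)=\sum_{t=1}^n\frac{x_tx_t'}{s_t(\beta)},\qquad N(\beta)=\sum_{t=1}^n\frac{x_t\sigma_t\varepsilon_t}{s_t(\beta)},\qquad G(\beta)=\sum_{t=1}^n\frac{x_te_t(\beta)}{s_t(\beta)} .$$
Then $T(\beta)=-M^{-1}N=\beta-M^{-1}G$. The linear part of the oracle error $\bar\beta=\bar\alpha-\alpha^*$ is
$$b=-(n\Sigma)^{-1}\sum_{t=1}^nz_t\varepsilon_t .$$

In the next two results, $1\le V=o(n)$ and $\kappa\in\{0,1\}$.

LEMMA 4.1. *Let*
$$d_t=\min\Big\{1,\sup_{\beta\in\mathbf R^p}\Big|\frac{s_t(\beta)}{\sigma_t^2v(\beta)}-1\Big|\Big\},\qquad d_t^0=\min\Big\{1,\Big|\frac{s_t(0)}{\sigma_t^2}-1\Big|\Big\}.$$
*Then $\sum_tEd_t^2+\sum_t\|d_t^0\|_4^2\le Cn\delta^2$.*

This lemma leaves open the possibility that a few weights are enormous. The next result shows that they do no harm unless $y_1$ is small. For $\mathcal K$ as in Theorem 3.1 and $R\ge1$, put
$$\mathcal K_R=\{\beta:\ \alpha^*+\beta\in\mathcal K,\ |x_1|^2\le Ry_1(\beta)\},\qquad \mathcal B=\{\beta:|\beta|\le\delta^{3/5}\}.$$

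PROPOSITION 4.2. *For fixed $\mathcal K$ and $R$, the following hold.*

(i) *Uniformly over $\beta\in\mathcal K_R$, $\ |M(\beta)-n\Sigma/v(\beta)|+|N(\beta)|=O_P(n\delta)$.*

(ii) *On the event $\{\mathcal B\subset\mathcal K_R\}$, uniformly over $\beta,\gamma\in\mathcal B$,*
$$|G(\beta)-G(\gamma)-n\Sigma(\beta-\gamma)|\le O_P(n\delta)\,|\beta-\gamma| .$$

(iii) *On the event $\{0\in\mathcal K_R\}$, $\ G(0)=-n\Sigma b+O_P(\sqrt n\,\delta)$.*

Theorem 2.2 requires bounds which fail only with probability $o(n^{-1/2})$. For $j=1,2$, let $M_j$ and $N_j$ be the sums $M$ and $N$ restricted to $t\ge j$, and put $T_j=-M_j^{-1}N_j$. Thus $T_1=T$. The letter $L$ stands for a factor $C(\log n)^C$ which may change from line to line.

PROPOSITION 4.3. *Let $\kappa=0$ and $\sigma_1=1$, and fix $V$ and $C_1$. There is an event $\Omega_n$ of probability $1-O(1/n)$ on which, for large $n$,*
$$\max_t|\xi_t|\le L,\qquad |b|\le Ln^{-1/2},\qquad|\bar\beta-b|\le L/n,$$
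*and the following hold for all $|\beta|\le C_1$ and $j=1,2$.*

(i) *We have $s_n\le L$. Every interval $J\ni j$ satisfies $\bar y_J\ge\min(1,u_j^2)/L$. In particular, $s_j\ge\min(1,u_j^2)/L$.*

(ii) *If $|u_j(\beta)|\ge n^{-2/5}$, then*
$$|M_j(\beta)-n\Sigma/v(\beta)|\le Ln^{4/5},\qquad |T_j(\beta)-b|\le \frac Ln\big(n^{1/3}+u_j(\beta)^{-2}\big).$$

## 5. Proofs

A tilde marks a quantity computed from the same $\varepsilon_t$ with $\sigma\equiv1$. For intervals $J$ we write
$$\Delta_t=|D_t-\tilde D_t|,\qquad U_J=\max_{J'\subset J}\Big|\sum_{t\in J'}\tilde D_t\Big|,\qquad A_t(m)=\sup_{k\ge m}\frac{U_{[t-k,t+k]}}k ,$$
where $J'$ runs over subintervals. Moment bounds for these quantities are given in Lemma A.1. The $\xi_t$ are centered Gaussian vectors with uniformly bounded covariances. We begin with the results on collapse.

**Proof of Proposition 4.3.** Let $\Omega_n$ be the event that
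$$\Big|\sum_{t\in J}D_t\Big|\le L|J|^{1/2}\quad\text{for all intervals }J\subset[1,n].\tag{6}$$
Lemma A.1 with $r=3\log n$, Markov's inequality and a union bound give $P(\Omega_n^c)=O(1/n)$. The bounds on $\xi_t$, $b$, $\bar\beta-b$ and $s_n$ follow from (6).

By (5) and (6), there is an integer $3\le t_0\le L$ such that $\bar y_J\ge v/2$ whenever $|J|\ge t_0$. A shorter interval containing $j$ has $\bar y_J\ge u_j^2/t_0$. This proves (i). It also shows that $s_t\ge v/2$ for $t\ge t_0$, and that the terms with $j\le t<t_0$ contribute at most $L(1+u_j^{-2})$ to $M_j$ and $N_j$.

Divide $[t_0,n]$ into consecutive intervals $J_1,\dots,J_k$ with lengths between $n^{2/3}$ and $2n^{2/3}$. For $1<i<k$, let $\omega_i$ be $n^{-1/3}$ plus the increase of $\sigma_t^2$ over $J_{i-1}\cup J_i\cup J_{i+1}$. Put $\omega_1=\omega_k=1$. Then $\sum_i\omega_i\le C$.

Let $t\in J_i$ with $1<i<k$. In (1), take the left endpoint of $J_{i-1}$ for a lower bound and the right endpoint of $J_{i+1}$ for an upper bound. By (5) and (6), this gives $|s_t/v-\sigma_t^2|\le L\omega_i$. Both $s_t$ and $\sigma_t^2$ are monotone. Hence, for every $i$, the supremum and the total variation on $J_i$ of
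$$w_t=v\sigma_t^2/s_t-1$$
are at most $L\omega_i$ in absolute value. Summation by parts on each $J_i$ yields
$$\Big|\sum_{t\ge t_0}w_tD_t\Big|\le Ln^{1/3},\qquad \sum_{t\ge t_0}|w_t|\le Ln^{2/3}.$$
Since $z_t\varepsilon_t$ and $z_tz_t'-\Sigma$ are submatrices of $D_t$, we obtain
$$|M_j-n\Sigma/v|\le L(n^{2/3}+u_j^{-2}),\qquad |N_j+n\Sigma b/v|\le L(n^{1/3}+u_j^{-2}).$$
Now (ii) follows from $T_j-b=-M_j^{-1}(N_j+M_jb)$. $\square$

**Proof of Theorem 2.2.** The iteration is invariant under a change of scale, so let $\sigma_1=1$. Then $x_1=z_1$ and $e_1=u_1$.

*Step 1: the first observation.* Put $h=z_1'M_2^{-1}z_1$. The point $T(\beta)$ minimizes $(\gamma-T_2)'M_2(\gamma-T_2)+u_1(\gamma)^2/s_1$ over $\gamma$, where $T_2$, $M_2$ and $s_1$ are evaluated at $\beta$. Therefore
$$T=T_2-\frac{u_1(T_2)}{s_1+h}\,M_2^{-1}z_1,\qquad u_1(T)=u_1(T_2)\,\frac{s_1}{s_1+h}.\tag{7}$$

*Step 2: exceptional events.* Let $\zeta=u_1(\beta^{(0)})$. Since $\beta^{(0)}\ne0$, the variance of $z_1'\beta^{(0)}$ is bounded away from zero. Hence $(\varepsilon_1,\zeta)$ has a density bounded uniformly in $n$. Given this pair, each of $\varepsilon_2$ and $u_2(\beta^{(0)})$ has a density bounded by one. The following events therefore have probability $O(n^{-0.51})$:

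- $|\zeta|<n^{-0.55}$;
- $|\varepsilon_1|\le n^{-0.31}$ and $\min(|\zeta|,|\varepsilon_2|)<n^{-0.2}$;
- $|\zeta|\le n^{-0.31}$ and $\min(|\varepsilon_1|,|u_2(\beta^{(0)})|)<n^{-0.2}$.

In Steps 3 and 4 we work on $\Omega_n$, outside these events, and with $n$ large.

*Step 3: there is no collapse if $|\varepsilon_1|>n^{-0.31}$.* Let
$$\mathcal U=\{\beta:\ |\beta|\le C_1,\ |u_1(\beta)|\ge n^{-0.31}/2\},$$
where $C_1\ge|\beta^{(0)}|$ is chosen below. For $\beta\in\mathcal U$, Proposition 4.3(ii) gives $|T(\beta)|\le Ln^{-0.38}$, so that $T(\beta)\in\mathcal U$. On $\mathcal U$ we have $s_1\ge n^{-0.62}/L$. It thus suffices to show that the orbit enters $\mathcal U$.

If $|\zeta|>n^{-0.31}$, the orbit starts there. Otherwise $|\varepsilon_1|$ and $|u_2(\beta^{(0)})|$ are at least $n^{-0.2}$. At $\beta=\beta^{(0)}$ we then have $|T_2|\le Ln^{-1/2}$, and so
$$|\varepsilon_1|/2\le|u_1(T_2)|\le2|\varepsilon_1|\le4|z_1||\beta^{(0)}|.$$
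The last inequality uses $|\zeta|\le|\varepsilon_1|/2$. The eigenvalues of $M_2$ are of order $n$, so $|M_2^{-1}z_1|\le Ch/|z_1|$ and $h\le L/n$. By (7), $|\beta^{(1)}|$ is bounded by a constant depending only on $\Sigma$ and $\beta^{(0)}$. Choose $C_1$ at least this large. Finally, $|\zeta|\ge n^{-0.55}$ gives $s_1\ge n^{-1.1}/L$, and (7) yields
$$|u_1(\beta^{(1)})|\ge n^{-0.2}\,n^{-0.1}/L\ge n^{-0.31}.$$
Hence $\beta^{(1)}\in\mathcal U$.

*Step 4: the case $|\varepsilon_1|\le n^{-0.31}$.* Now $|\zeta|$ and $|\varepsilon_2|$ are at least $n^{-0.2}$. Define
$$h_0=z_1'\Sigma^{-1}z_1/n,\qquad a=|u_1(b)|/\sqrt{h_0},\qquad a_k=|u_1(\beta^{(k)})|/\sqrt{h_0}.$$
In this step every $o(1)$ term is bounded by a deterministic null sequence, uniformly in $k$. Proposition 4.3(ii) gives $|\beta^{(1)}-b|\le Ln^{-0.6}$. Since $|z_1|\le C\sqrt{nh_0}$, it follows that $a_1=a+o(1)$.

Suppose $|\beta|\le n^{-1/4}$. Then $|u_2|\ge n^{-0.2}/2$ and $u_1^2\le Ln^{-1/2}$. By Proposition 4.3(i), every average $\bar y_{[1,j]}$ with $j\ge2$ exceeds $u_1^2$, so $s_1=u_1^2$. By part (ii), $|T_2-b|\le Ln^{-0.6}$ and $h=h_0(1+o(1))$. As long as $|\beta^{(k)}|\le n^{-1/4}$ and $a_k>0$, formula (7) therefore gives
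$$a_{k+1}=(a+o(1))\,\frac{a_k^2}{a_k^2+1+o(1)},\qquad \sqrt n\,|\beta^{(k+1)}-b|\le o(1)+C\,\frac{a+1}{a_k^2+1}.\tag{8}$$

Fix $\eta\in(0,1]$. If $a\le3$, induction in (8) shows that all iterates with $k\ge1$ stay within $Cn^{-1/2}$ of $b$, so (8) remains valid. If $a\le2-\eta$, the inequality $x/(x^2+c)\le1/(2\sqrt c)$ gives $a_{k+1}\le(1-\eta/4)a_k$. Then $s_1(\beta^{(k)})\to0$ while $s_n\le L$, and the algorithm collapses.

If $a\ge2+\eta$, we claim that $a_k\ge a/2$ and $|\beta^{(k)}-b|\le Cn^{-1/2}$ for all $k\ge1$. This holds for $k=1$. If it holds for $k$, then $a_k\ge1+\eta/2$. The fraction in the first formula of (8) then exceeds $1/2$ by an amount depending only on $\eta$, so $a_{k+1}\ge a/2$. Also, $(a+1)/(a_k^2+1)$ is bounded. This proves the claim, and there is no collapse.

On $\Omega_n$, the inequality $a\le3$ forces $|\varepsilon_1|\le Ln^{-1/2}$. Steps 2–4 thus show that, up to an event of probability $O(n^{-0.51})$,
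$$\{a\le2-\eta\}\subset\{\text{collapse}\}\subset\{a\le2+\eta\}.\tag{9}$$
With $\eta=1$ they also give (2), because $s_2\ge n^{-0.4}/L$ along the orbit and $|\bar\beta-b|\le L/n$.

*Step 5: the constant.* Let $b^\circ$ be $b$ with $\varepsilon_1$ replaced by zero. Then $n(b-b^\circ)$ is $\varepsilon_1$ times a centered Gaussian vector with bounded covariance. So, with probability $1-O(1/n)$, the variable $a^\circ=|\varepsilon_1+z_1'b^\circ|/\sqrt{h_0}$ differs from $a$ by at most $Ln^{-1/2}$.

The variable $\varepsilon_1$ is independent of $(z_1,b^\circ)$. With $\varphi$ the standard normal density, we have for $c>0$
$$\sqrt n\,P(a^\circ\le c)=E\Big[(z_1'\Sigma^{-1}z_1)^{1/2}\int_{-c}^c\varphi\big(x\sqrt{h_0}-z_1'b^\circ\big)\,dx\Big].$$
The integral is bounded and tends to $2c\varphi(0)$ in probability. The assumption $\sigma_{-j}/\sigma_1\to1$ implies $\operatorname{cov}(z_1)\to\Sigma$. By uniform integrability, the right side tends to
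$$2c\,\varphi(0)\,E\chi_p=\frac{2c}{\sqrt{2\pi}}\cdot\frac{\sqrt2\,\Gamma((p+1)/2)}{\Gamma(p/2)}=\frac c2\,c_p .$$
Use this in (9) and let $\eta\to0$. $\square$

**Proof of Lemma 4.1.** Let $m_t$ and $\theta_t$ be as in Lemma A.2. If $m_t=0$, then $d_t^0\le d_t\le1=\theta_t$. If $m=m_t\ge1$, then (1) gives
$$\sigma_{t-m}^2\min_{j\ge t}\overline{u^2}_{[t-m,j]}\le s_t\le\sigma_{t+m}^2\Big(\max_{i\le t}\overline{u^2}_{[i,t+m]}+\frac{|z_1|^2}m\Big).$$
All intervals here contain $t$ and have length at least $m$. Let $H_t$ be the maximum of $\bar\Delta_J$ over intervals $J\subset[1,n]$ containing $t$. By (5),
$$d_t\le C\big\{\theta_t+A_t(m)+|z_1|^2/m+\min(1,H_t)\big\}.$$
For $d_t^0$ the last term is absent, because $u_t(0)=\varepsilon_t$. Lemma A.1 then gives $\|d_t^0\|_4\le C\theta_t$.

The Hardy–Littlewood inequality states that $|\{t:H_t>x\}|\le Cx^{-1}\sum_t\Delta_t$. Integrating against $2x\,dx$ over $(0,1)$, we get
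$$E\sum_t\min(1,H_t)^2\le C\sum_tE\Delta_t\le CV\le Cn\delta^2 .$$
Lemma A.2 completes the proof. $\square$

**Proof of Proposition 4.2.** Constants may depend on $\mathcal K$ and $R$. Almost surely $s_1>0$ on $\mathcal K_R$. Put $q_t=y_t/s_t$. Summing over a block $B$ gives $\sum_{t\in B}q_t=|B|$, and hence $\sum_tq_t=n$.

(i) Let $F$ be the companion matrix of $\alpha=\alpha^*+\beta$. By the definition of the residuals,
$$x_{t+1}=Fx_t+(e_t(\beta),0,\dots,0)'.$$
Compactness of $\mathcal K$ gives $|F^j|\le C\rho^j$ for some $\rho<1$. On $\mathcal K_R$ it follows that $|x_t|^2\le C\sum_{j=1}^t\rho^{t-j}y_j$. Since $s_j\le s_t$ for $j\le t$, we obtain the pathwise inequality
$$\frac{|x_t|^2}{s_t}\le C\sum_{j=1}^t\rho^{t-j}q_j .\tag{10}$$

Let $I=\{1\}\cup\{t:d_t>1/2\}$, a set which does not depend on $\beta$, and put
$$Z=\sum_t(1+|\xi_t|^2)\big(d_t+\mathbf 1(t\in I)\big)+\Big|\sum_tD_t\Big|.$$
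Lemmas 4.1 and A.1 and the Cauchy–Schwarz inequality give $|I|=O_P(n\delta^2)$ and $Z=O_P(n\delta)$.

For $t\notin I$ we have $|v\sigma_t^2/s_t-1|\le2d_t$. Consequently $q_t\le C|\xi_t|^2$ and $|q_t-u_t^2/v|\le C|\xi_t|^2d_t$. By (5), $\sum_{t\notin I}q_t\ge n-CZ$. As the total is $n$, this forces $\sum_{t\in I}q_t\le CZ$. Now sum (10) over $t\in I$, treating $j\in I$ and $j\notin I$ separately:
$$\sum_{t\in I}\Big(q_t+\frac{|x_t|^2}{s_t}\Big)\le CZ+C|I|^{1/2}\Big(\sum_j|\xi_j|^4\Big)^{1/2}=O_P(n\delta).\tag{11}$$
Since $\sigma_t\varepsilon_t=e_t(\beta)-x_t'\beta$ and $\beta$ is bounded, (11) controls the contribution of $I$ to both $M$ and $N$. The sums over $t\notin I$ differ from $n\Sigma/v$ and from $0$, respectively, by at most $CZ$. This proves (i).

(ii) Let $\nu$ be the largest number of blocks of $s(\beta)$ for $\beta\in\mathcal B$. We first show that
$$E\nu\le Cn\delta^{7/6}.\tag{12}$$
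Take $m=\lfloor\delta^{-6/5}\rfloor$ and $\eta=C_0m^{-1/2}\log m$, with $C_0$ large. By Lemma A.2, at most $5n\delta^{6/5}$ indices have $m_t<m$. Fix any other $t$, and note that $|\beta|\le m^{-1/2}$ on $\mathcal B$. By Gaussian and chi-square tail bounds, the following hold outside an event of probability $C/m$:

- $|y_i(\beta)/\sigma_t^2-\varepsilon_i^2|\le Cm^{-1/2}|\xi_i|^2\le\eta$ for all $|i-t|\le m$ and $\beta\in\mathcal B$;
- the averages of $\varepsilon_i^2$ over $(t-m,t]$ and over $(t,t+m]$ are within $\eta$ of $1$.

If $s_t(\beta)<s_{t+1}(\beta)$, the cumulative sum diagram touches its greatest convex minorant at $t$. Then $\bar y_{(t-j,t]}\le\bar y_{(t,t+k]}$ for all $1\le j,k\le m$. On the event just described, this implies
$$\max_{j\le m}\overline{\varepsilon^2}_{(t-j,t]}\le1+3\eta\qquad\text{and}\qquad\min_{k\le m}\overline{\varepsilon^2}_{(t,t+k]}\ge1-3\eta .$$
These two events are independent and do not involve $\beta$. By Lemma A.3 each has probability at most $C\eta$. Thus $E\nu\le1+5n\delta^{6/5}+Cn\eta^2$, which gives (12).

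By (1), $G$ is Lipschitz on $\mathcal B$. A difference of two interval averages of $y$ is a polynomial in $\beta$, so it vanishes either identically or on a closed null set. Hence the partition into blocks is locally constant at almost every $\beta$. At such a point the derivative of $G$ is
$$M-2\sum_B\frac{g_Bg_B'}{|B|},\qquad g_B=\sum_{t\in B}\frac{x_te_t}{s_B}.$$
We have $v=1+O(\delta^{6/5})$ on $\mathcal B$. By (i) and the convexity of $\mathcal B$, it suffices to prove $\sum_B|g_B|^2/|B|=O_P(n\delta)$ uniformly on $\mathcal B$.

Let $B'=\{t\in B:\sigma_t^2\le2s_B\}$. This is an interval, and $B\setminus B'\subset I$. By Cauchy–Schwarz and $\sum_{t\in B}q_t=|B|$,
$$\frac1{|B|}\Big|\sum_{t\in B\setminus B'}\frac{x_te_t}{s_B}\Big|^2\le\sum_{t\in B\cap I}\frac{|x_t|^2}{s_t}.$$
The sum of these terms over $B$ is covered by (11).

On $B'$ the factor $\sigma_t^2/s_B$ is monotone and at most $2$. Also, $z_tu_t$ differs from $\tilde z_t\varepsilon_t$ by at most $\Delta_t+|z_t|^2|\beta|$. Summation by parts and Cauchy–Schwarz bound the contribution of the sets $B'$ by
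$$C\sum_B\frac{U_B^2}{|B|}+C\sum_t\big(\Delta_t^2+\delta^{6/5}|z_t|^4\big).$$
The second sum is $O_P(V+n\delta^{6/5})=O_P(n\delta)$.

For the first sum, put $k=\lceil1/\delta\rceil$. Blocks of length at least $k$ contribute at most $\sum_tA_t(k)^2=O_P(n\delta)$. By Hölder's inequality, (12) and Lemma A.1, the shorter blocks contribute at most
$$\nu^{12/13}\Big\{\sum_{J\subset[1,n],\,|J|<k}\Big(\frac{U_J^2}{|J|}\Big)^{13}\Big\}^{1/13}=O_P\big((n\delta^{7/6})^{12/13}(n/\delta)^{1/13}\big)=O_P(n\delta).$$
This proves (ii).

(iii) Here everything is evaluated at $\beta=0$. Considering short and long intervals $[t,j]$ in (1), we find
$$q_t\le20+|\xi_t|^2\sup_{k\ge20}\big(\overline{\varepsilon^2}_{[t,t+k)}\big)^{-1}.$$
The reciprocal averages form a reverse submartingale, and $1/\chi^2_{20}\in L_8$. Doob's inequality therefore gives $\|q_t\|_4\le C$.

We have
$$G(0)+n\Sigma b=\sum_tz_t\varepsilon_t(\sigma_t^2/s_t-1).$$
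The fit $s$ and the event $\{0\in\mathcal K_R\}$ depend only on $(\varepsilon_j)_{j\le0}$ and $(|\varepsilon_j|)_{j\ge1}$. Given these variables, the summands are martingale differences as the signs are revealed. Distinguish the cases $s_t\ge\sigma_t^2$ and $s_t<\sigma_t^2$, and use (10) in the second. On $\{0\in\mathcal K_R\}$, the squared norm of the $t$th summand is then at most
$$\Big(|z_t|^2\varepsilon_t^2+Cq_t\sum_{j=1}^t\rho^{t-j}q_j\Big)(d_t^0)^2 .$$
Its expectation is at most $C\|d_t^0\|_4^2$. Now (iii) follows from Lemma 4.1. $\square$

**Proof of Theorem 3.1.** In case (b), $\mathcal K_1=\mathcal K-\alpha^*$, and this set contains $\mathcal B$ for large $n$. In case (a), choose $\mathcal K$ to contain $\alpha^{(0)}$ and a ball around $\alpha^*$. Since $\varepsilon_1$ is independent of $z_1$ and has a bounded density,
$$P\big(\mathcal B\cup\{\beta^{(0)}\}\not\subset\mathcal K_R\big)\le C(R^{-1/2}+\delta^{3/5}).$$
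As $R$ is arbitrary, we may work on the event that the inclusion holds.

By Proposition 4.2(i), $\sup_{\mathcal K_R}|T|=O_P(\delta)$. With probability tending to one, $T$ therefore maps $\mathcal K_R$ continuously into $\mathcal B$. Brouwer's theorem gives a fixed point $\hat\beta\in\mathcal B$, and $G(\hat\beta)=0$. For $\beta\in\mathcal B$,
$$T(\beta)-\hat\beta=M(\beta)^{-1}\big\{M(\beta)(\beta-\hat\beta)-G(\beta)+G(\hat\beta)\big\}.$$
By parts (i) and (ii), its norm is at most $O_P(\delta)|\beta-\hat\beta|$, uniformly. Together with $|\beta^{(1)}-\hat\beta|=O_P(\delta)$, this proves the convergence assertions. There is no collapse, because $\ell$ is continuous and finite on $\mathcal B$.

In case (b), $\ell$ attains its minimum on $\mathcal K_1$. Since $T$ maps this set into itself, a minimizer must be a fixed point. The only fixed point is $\hat\beta$.

Parts (ii) and (iii) give
$$0=G(\hat\beta)=n\Sigma(\hat\beta-b)+O_P(\sqrt n\,\delta)+O_P(n\delta)|\hat\beta|.$$
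Since $b=O_P(n^{-1/2})$, we get $\hat\beta=b+O_P(\delta/\sqrt n)$. The same expansion holds for $\bar\beta$, because $\sum_tz_tz_t'=n\Sigma+O_P(\sqrt n+V)$. Moreover $E|\sum_t(z_t-\tilde z_t)\varepsilon_t|^2\le CV=o(n)$. Asymptotic normality now follows from the central limit theorem for the stationary martingale differences $\tilde z_t\varepsilon_t$.

The second part of (3) follows from Lemma 4.1 and $v(\hat\beta)=1+O_P(1/n)$. For (4), note that
$$\frac{s_1(\hat\beta)}{\sigma_1^2}\ge\frac12\inf_{j\ge1}\overline{\varepsilon^2}_{[1,j]}-|\hat\beta|^2\max_t|z_t|^2 .$$
The infimum is almost surely positive, and the last term is $o_P(1)$. For bounded $V$ this gives $\max_t\sigma_t^2/s_t(\hat\beta)=O_P(1)$, so (4) follows from (3). $\square$

**Proof of Theorem 3.2.** Let $m=\lceil\delta^{-2}\rceil$ and $\eta=\delta/4$. Divide $[1,n]$ into $k=\lceil n/m\rceil\le2n\delta^2$ consecutive intervals $J_i$ of length at most $m$. Draw $\omega$ uniformly from $\{0,1\}^k$, independently of the $\varepsilon_t$, and set
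$$\log\sigma_t^2=\eta(i-1+\omega_i)\quad(t\in J_i),\qquad \sigma_t=1\quad(t\le0).$$
This sequence is nondecreasing, and it lies in $\mathcal S_n(V)$ because $\eta k\le V$.

The data are a function of the innovations $\mathbf e=(\sigma_t\varepsilon_t)_{t\le n}$. Let $\omega^\dagger$ be a conditionally independent copy of $\omega$ given $\mathbf e$. Let $\sigma^\dagger$ and $\bar\beta^\dagger$ be the corresponding scales and oracle error for the same data. The pairs $(\omega,\mathbf e)$ and $(\omega^\dagger,\mathbf e)$ have the same law. It therefore suffices to show that the two targets are far apart with probability bounded below.

The two possible laws of the innovations on $J_i$ have Kullback–Leibler divergence at most $m\eta^2/4\le1/32$, and the other innovations are independent of $\omega_i$. Regard $\omega_i^\dagger$ as a randomized test for $\omega_i$. Pinsker's inequality gives
$$P(\omega_i\ne\omega_i^\dagger)\ge1/4.\tag{13}$$
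So, with probability at least $1/8$, the two scale sequences differ at $n/8$ or more times. At each such time, the two losses of any $\check\tau_t$ add up to at least $c\eta^2$. This proves the second assertion.

For the first, put
$$Q=\sum_t\frac{x_tx_t'}{\sigma_t^2},\qquad Q^\dagger=\sum_t\frac{x_tx_t'}{(\sigma_t^\dagger)^2},\qquad w_t=\frac{\sigma_t^2}{(\sigma_t^\dagger)^2}-1 .$$
The normal equations give
$$Q^\dagger(\bar\beta-\bar\beta^\dagger)=(Q^\dagger-Q)\bar\beta+\sum_tw_tz_t\varepsilon_t.\tag{14}$$
Given $\mathbf e$, the contributions of the intervals $J_i$ to $Q^\dagger-Q$ are independent and symmetric. Hence $E|Q^\dagger-Q|^2\le C\eta^2km^2\le Cn$.

The coefficients of $\varepsilon_{t-1},\dots,\varepsilon_{t-p}$ in $z_t$ form a bounded triangular matrix with diagonal entries at least $e^{-p}$. So the smallest eigenvalue of $E(Q\mid\omega)$ is at least $cn$. The entries of $Q$ have conditional variance $O(n)$. It follows that $\bar\beta=O_P(n^{-1/2})$, and the first term on the right of (14) is $O_P(1)$.

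Let $Y$ be the first coordinate of the last sum in (14). The signs of the innovations are independent of their absolute values and of $(\omega,\omega^\dagger)$. Thus $Y$ is a sum of martingale differences, and Burkholder's inequality gives $EY^4\le C\eta^4n^2$. Averaging over the sign of $\varepsilon_{t-1}$ and using (13), we get
$$EY^2\ge c\sum_{t=2}^nE\big(w_t^2\varepsilon_t^2\varepsilon_{t-1}^2\big)\ge c\eta^2n .$$
Here we used that the integral of $\varepsilon_t^2\varepsilon_{t-1}^2$ over any event of probability at least $1/4$ is bounded below. By the Paley–Zygmund inequality, $P(|Y|\ge c\delta\sqrt n)\ge c$.

Finally, $\delta\sqrt n\ge n^{1/6}$ and $|Q^\dagger|=O_P(n)$. So (14) gives $P(\sqrt n\,|\bar\beta-\bar\beta^\dagger|\ge2c\delta)\ge2c$ for a smaller constant $c$. On this event, any estimator is at distance at least $c\delta/\sqrt n$ from one of the two oracle estimates. $\square$

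## APPENDIX: AUXILIARY RESULTS

LEMMA A.1. *Let $\sigma\in\mathcal S_n(V)$ and $r\ge2$. There are numbers $0\le\lambda_t\le C$ with $\sum_{t=1}^n\lambda_t\le CV$ such that*
$$\|\xi_t-\tilde\xi_t\|_2\le C\lambda_t,\qquad\|\Delta_t\|_r\le Cr\lambda_t .$$
*Furthermore,*
$$\Big\|\sum_{t\in J}\tilde D_t\Big\|_r\le Cr|J|^{1/2},\qquad\|U_J\|_r\le C_r|J|^{1/2},\qquad\|A_t(m)\|_r\le C_rm^{-1/2}.$$

*Proof.* We have $X_t=\sum_{j\ge0}\psi_j\sigma_{t-j}\varepsilon_{t-j}$ with $|\psi_j|\le C\rho^j$ for some $\rho\in(0,1)$. Take
$$\lambda_t=\sum_{j\ge1}\rho^j(1-\sigma_{t-j}/\sigma_t).$$
The first assertions follow from Gaussian moment bounds and from
$$\sum_{t=1}^n(1-\sigma_{t-j}/\sigma_t)\le\sum_{t=1}^n\log(\sigma_t/\sigma_{t-j})\le jV/2 .$$

Each entry of $\sum_{t\in J}\tilde D_t$ is a centered Gaussian quadratic form with variance $O(|J|)$. The $L_r$-norm of such a form is at most $r-1$ times its $L_2$-norm. Every subinterval of $J$ is a union of dyadic pieces, at most two of each generation. For $r>2$ this gives
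$$\|U_J\|_r\le C_r\sum_{i\ge0}2^{i/r}(2^{-i}|J|)^{1/2}\le C_r|J|^{1/2},$$
and the case $r=2$ follows. For $A_t(m)$, sum this bound over the ranges $2^im\le k<2^{i+1}m$. $\square$

LEMMA A.2. *Let $1\le V\le n$ and $\sigma\in\mathcal S_n(V)$. For $1\le t\le n$, let $m_t$ be the largest integer $m\ge1$ such that*
$$[t-m,t+m]\subset[2,n]\qquad\text{and}\qquad\log(\sigma_{t+m}^2/\sigma_{t-m}^2)\le m^{-1/2}.$$
*Put $m_t=0$ if there is none, and let $\theta_t=\max(1,m_t)^{-1/2}$. Then, for all integers $m\ge1$,*
$$|\{t:m_t<m\}|\le5Vm^{3/2},\qquad\sum_t\theta_t^2\le Cn\delta^2 .$$

*Proof.* At most $2m+1$ indices violate the first condition. Over the remaining indices the logarithms sum to at most $2mV$, so at most $2Vm^{3/2}$ violate the second. This proves the first bound. It implies $|\{t:\theta_t>x\}|\le\min(n,CVx^{-3})$ for $0<x<1$. Integration against $2x\,dx$ gives $\sum_t\theta_t^2\le n\delta^2+CV/\delta\le Cn\delta^2$. $\square$

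The last lemma is a classical estimate from fluctuation theory.

LEMMA A.3. *Let $\eta\ge0$. Let $S_k$ be the random walk with steps $Y_i=\eta+(\varepsilon_i^2-1)$, or the one with steps $Y_i=\eta-(\varepsilon_i^2-1)$. Then*
$$P\Big(\min_{1\le k\le m}S_k\ge0\Big)\le C(\eta+m^{-1/2}).$$

*Proof.* The numbers $\pi_k=E(\min_{1\le j\le k}S_j)_+$ decrease in $k$. By time reversal,
$$\pi_k=E\max_{0\le j\le k}S_j-E\max_{0\le j<k}S_j .$$
Hence, by Doob's inequality,
$$(m+1)\pi_{m+1}\le E\max_{0\le j\le m+1}S_j\le(m+1)\eta+C\sqrt m .$$
Separating the first step gives $\pi_{m+1}\ge E(Y_1)_+\,P(\min_{1\le k\le m}S_k\ge0)$, and $E(Y_1)_+$ is bounded away from zero. $\square$
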